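# How far shifts and extrapolation can improve the superlinear convergence of the Lanczos method

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the eigenvalues of a positive definite operator $L$ grow like $n^s$, then $k$ Lanczos steps with $L^{-1}$ approximate the smallest one at the rate $(q/k)^{2sk}$, as shown by Hanke. This paper determines what can be gained over that rate with real shifts and exact arithmetic. The operators in a small form neighbourhood of any such $L$ with a simple smallest eigenvalue are considered first. With $r\ell$ solves and at most $r$ different shifts, the optimal worst case error of adaptive, randomized methods is $\exp(-(2\ell+1)^r(s\log\ell+O(1)))$, uniformly in $r$ and $\ell$. The second result concerns Sturm–Liouville operators with potentials in a small ball of $H^m$, $m\ge1$, with bounded shifts and an initial function that solves the homogeneous equation. Here the best accuracy that the inner products of the iterates can guarantee improves on the Ritz value by a factor of exact order $k^{-m-7/2}$.

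**Key words.** Lanczos method, superlinear convergence, lower bounds, rational Krylov spaces, transformation operators.

**AMS subject classifications.** 65F15, 65L15, 65Y20

## 1. Introduction

A standard way to compute the smallest eigenvalue $\mu_1$ of a selfadjoint elliptic operator $L$ is to apply the Lanczos method to $K=L^{-1}$, cf. Ericsson and Ruhe [8]. When the eigenvalues of $K$ decay like $n^{-s}$, Hanke [9] proved that the error after $k$ steps is $O((q/k)^{2sk})$ for some $q>0$. For $Lu=-u''$ on $(0,1)$ and the initial function $y(t)=t$ he found its precise order,

$$k^{-3}\Big(\frac{\pi e}{4k}\Big)^{4k}. \tag{1.1}$$

He contrasted this with the Rayleigh quotient iteration, which is faster but needs a new, nearly singular operator $L-\sigma$ in every step.

The rate (1.1) describes one estimate produced by one method. A different method might do better by choosing other right-hand sides, by changing the shift a few times, or by extrapolating the recursion coefficients. The purpose of this paper is to find the limits of these improvements.

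Sections 2 to 4 treat the operators in a small neighbourhood, in the sense of quadratic forms, of a given one with the above decay and a simple extreme eigenvalue. Put

$$\Delta(\sigma)=\min\{1,|\sigma-\mu_1|\}.$$

It will be shown that every method which solves $k$ equations $(L-\sigma_j)w_j=f_j$ with real shifts has, for some operator in this class, an error of at least

$$c^{k+1}(k!)^{-2s}\prod_{j=1}^k\Delta(\sigma_j)^2 . \tag{1.2}$$

The shifts and right-hand sides may be chosen adaptively. They may also be random, in which case the bound holds with probability at least $3/4$. For shifts in $[0,\mu_1)$ the rational Lanczos method attains (1.2), apart from the value of $c$.

This settles the trade-off between solves and factorizations. If $r\ell$ solves are performed with at most $r$ different shifts, the smallest possible worst case error $E$ satisfies

$$\log(1/E)=(2\ell+1)^r\,\big(s\log\ell+O(1)\big), \tag{1.3}$$

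uniformly in $r$ and $\ell$. Hanke's rate is the case $r=1$.

The operators constructed for (1.2) need not be differential operators. Section 5 therefore turns to $Lu=-u''+Vu$, with the analogue of Hanke's initial function, and to methods that use the inner products of the iterates. Suppose that the potential is known to lie in a small ball of $H^m$, $m\ge1$. In Hanke's example these inner products then determine $\mu_1$ up to an uncertainty of exact order

$$k^{-m-13/2}\Big(\frac{\pi e}{4k}\Big)^{4k}. \tag{1.4}$$

Thus extrapolation can improve the power of $k$ in (1.1), but not the constant $\pi e/4$. The result is proved near every $H^m$ potential for which $L$ is positive definite, and for arbitrary bounded real shifts.

The convergence of polynomial and rational Ritz values has been analyzed with potential theory by Kuijlaars [14] and by Beckermann, Güttel and Vandebril [1]; these results concern specific methods. Lower bounds for all deterministic methods based on matrix-vector products go back to Nemirovsky and Yudin [16] and, for eigenproblems, to Kuczyński [13]. Randomized methods are covered in [19], [4] and [7]. The idea of hiding a random matrix from the method is taken from this line of work, in particular from Braverman, Hazan, Simchowitz and Woodworth [4]. In those papers the method chooses the vector to which the matrix is applied. In a shifted solve this vector depends on the unknown operator, which changes the conditional distribution (Lemma 3.1). Optimal orders for scalar root-finding were studied by Brent, Winograd and Wolfe [5].

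Extrapolating Lanczos coefficients is customary in solid state physics [10], and the recovery of coefficients of a differential equation from Jacobi matrices is analyzed in [2]. The bounds (1.2), (1.3) and (1.4) appear to be new.

Throughout, all equations are solved exactly. Rounding errors, discretization errors and complex shifts are not considered.

## 2. A general upper bound

Let $K=L^{-1}$ be compact, selfadjoint and positive definite in a real Hilbert space $X$. Its eigenvalues are $\lambda_1>\lambda_2\ge\lambda_3\ge\cdots$, with orthonormal eigenvectors $x_n$, and $\mu_n=1/\lambda_n$. The letters $c,C$ denote positive constants which may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

Given $y\in X$ and real shifts $\sigma_1,\dots,\sigma_k$ outside the spectrum of $L$, the rational Lanczos method (Ruhe [18]) is based on

$$w_0=y,\qquad w_j=(L-\sigma_j)^{-1}w_{j-1},\qquad \omega(z)=\prod_{j=1}^k(z-\sigma_j). \tag{2.1}$$

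The vectors $Lw_j=w_{j-1}+\sigma_jw_j$, $1\le j\le k$, span the space

$$\mathcal K_k=\{Lp(L)\omega(L)^{-1}y:\deg p<k\}=\Big\{p(K)\prod_{j=1}^k(I-\sigma_jK)^{-1}y:\deg p<k\Big\}. \tag{2.2}$$

The action of $K$ on this space is known after $k$ solves. Hence one can compute the Ritz value $\lambda_{1,k}$, the maximum of $\rho(v)=\langle Kv,v\rangle/\|v\|^2$ over $\mathcal K_k$. Without shifts this is the approximation studied in [9]. An eigenvector expansion gives

$$(\lambda_1-\lambda_2)\sin^2\angle(v,x_1)\le\lambda_1-\rho(v)\le\lambda_1\sin^2\angle(v,x_1). \tag{2.3}$$

Now fix a reference operator $K_0$ with orthonormal eigenbasis $\{e_n\}$ and eigenvalues

$$1=\lambda^0_1>\lambda^0_2\ge\cdots,\qquad \lambda_n^0\asymp n^{-s},\quad s>0.$$

Let $\gamma=(1-\lambda_2^0)/2$, and for $0<\kappa\le\gamma/2$ define

$$\mathcal C_\kappa=\{K=K^*:(1-\kappa)K_0\le K\le(1+\kappa)K_0\}.$$

Every $K\in\mathcal C_\kappa$ satisfies $\lambda_n\asymp n^{-s}$ and

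$$\tfrac34\le\lambda_1\le\tfrac54,\qquad \lambda_2\le(1+\kappa)\lambda_2^0\le\lambda_1-\gamma,\qquad \sin\angle(e_1,x_1)\le\frac{2\kappa}{3\gamma}\le\frac13 . \tag{2.4}$$

The last bound follows from $(1-\lambda_2)\sin\angle(e_1,x_1)\le\|Ke_1-e_1\|\le\kappa$.

**Theorem 2.1.** *Let $K\in\mathcal C_\kappa$, $y=e_1$ and $0\le\sigma_j<\mu_1$. Then, for $k\ge1$, both $\lambda_1-\lambda_{1,k}$ and $1/\lambda_{1,k}-\mu_1$ are at most*

$$\kappa^2C^k(k!)^{-2s}\prod_{j=1}^k\Delta(\sigma_j)^2,$$

*where $C$ depends on $K_0$ only.*

*Proof.* Let $v$ be the element of the second set in (2.2) with $p(\lambda)=\prod_{i=2}^k(\lambda-\lambda_i)$. For $n\ge2$,

$$\frac{|p(\lambda_n)|}{p(\lambda_1)}\le\prod_{i=2}^k\frac{\lambda_i}{\gamma},\qquad 0<\frac{1-\sigma_j\lambda_1}{1-\sigma_j\lambda_n}\le C\Delta(\sigma_j).$$

Therefore $\tan\angle(v,x_1)\le \kappa C^k(k!)^{-s}\prod_j\Delta(\sigma_j)$, and (2.3) gives the first bound. The choice $p(\lambda)=\lambda^{k-1}$ does not increase the initial angle with $x_1$. Hence $\lambda_{1,k}\ge1/2$, which gives the second bound. ∎

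This is the argument of [9, Theorem 2.1] with the shifts carried along. The next section shows that, apart from the constant, no method can improve on it.

## 3. A general lower bound

A *method* may use complete knowledge of $K_0$ and $\kappa$. In step $j$ it chooses $\sigma_j\in\mathbb R$ and $f_j\in X$. It receives $w_j=(L-\sigma_j)^{-1}f_j$, or the message that $\sigma_j$ is an eigenvalue. After $k\ge0$ steps it returns an estimate $\tilde\mu_k$. All choices are Borel functions of the earlier answers and of a random seed. Note that

$$w_j=Kv_j,\qquad v_j=(I-\sigma_jK)^{-1}f_j=f_j+\sigma_jw_j. \tag{3.1}$$

These formulas define the answers for any compact selfadjoint $K$. If $I-\sigma_jK$ is singular, put $v_j=0$.

The difficult operator will be drawn at random. For $N=2,4,8,\dots$ let $H_N=\operatorname{span}\{e_n:N\le n<2N\}$. Let $G_N$ be independent symmetric matrices on $H_N$ with densities proportional to $\exp(-N\operatorname{tr}G^2/4)$, and set

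$$K=K_0+\sum_N\alpha_N\,(G_N+e_1e_N^*+e_Ne_1^*),\qquad \alpha_N=\tau N^{-s}. \tag{3.2}$$

One has $\mathbb P(\|G_N\|>2+t)\le2e^{-Nt^2/4}$, cf. [6, Theorem II.11]. So $K$ is almost surely compact, and the event

$$\mathcal E=\{\|G_N\|\le6\text{ for all }N\}$$

has probability greater than $0.99$. On $\mathcal E$ the Cauchy–Schwarz inequality and $\sum_NN^{-s}<\infty$ give $|\langle(K-K_0)u,u\rangle|\le C\tau\langle K_0u,u\rangle$. Fix $\tau\in(0,1)$ so small that $K\in\mathcal C_\kappa$ on $\mathcal E$. In this section constants depend on $K_0$ and $\kappa$ only.

For the next three lemmas fix the seed and an integer $k\ge0$. Let $N$ be the power of two with

$$8(k+1)\le N<16(k+1),$$

and write $H,G,\alpha$ for $H_N,G_N,\alpha_N$. Let $P$ be the orthogonal projector onto $H$, and put

$$U_j=\operatorname{span}\{Pv_1,\dots,Pv_j\},\qquad Y_j=H\ominus U_j .$$

The orthogonal projector onto $Y_j$ is $P_j$.

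Let $\mathcal F_j$ be generated by the first $j$ answers and all blocks $G_{N'}$ with $N'\ne N$. By (3.1), this information determines $G$ on $U_j$. Thus $K=K^{(j)}+\alpha Z_j$, where $K^{(j)}$ is $\mathcal F_j$-measurable and $Z_j=P_jGP_j$.

**Lemma 3.1.** *For $j\le k$, the conditional distribution of $Z_j$ given $\mathcal F_j$ has a density on the symmetric matrices over $Y_j$ which is proportional to*

$$|Q_j(Z)|\exp(-N\operatorname{tr}Z^2/4).$$

*Here $Q_j$ is a product of at most $j$ determinants $\det(A+A'ZA'')$ with $\mathcal F_j$-measurable matrices $A,A',A''$.*

*Proof.* The case $j=0$ is clear. Assume the assertion for $j$ and condition on $\mathcal F_j$. This fixes the next query $(\sigma,f)$.

If $I-\sigma(K^{(j)}+\alpha Z)$ is singular for every $Z$, the answer carries no information. Otherwise choose $Z_*$ such that $I-\sigma K_*$ is invertible, where $K_*=K^{(j)}+\alpha Z_*$. This can be done measurably by searching a dense sequence. Put

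$$W=\alpha(Z_j-Z_*),\qquad M=\sigma P_j(I-\sigma K_*)^{-1}|_{Y_j},\qquad g=P_j(I-\sigma K_*)^{-1}f .$$

The equation $(I-\sigma K)v=f$ is equivalent to

$$v=(I-\sigma K_*)^{-1}(f+\sigma Wp),\qquad (I-MW)p=g,$$

where $p=P_jv$. It is uniquely solvable almost surely, because $\det(I-MW)$ is a nonzero polynomial in $W$. The answer $w=K_*v+Wp$ and the vector $b=Wp$ determine each other. If $g=0$, then $p=b=0$ and nothing changes.

Let $g\ne0$. Then $p=g+Mb\ne0$, and the level set of the map $W\mapsto b$ is the affine space $\{W:Wp=b\}$ with the singular points removed. Differentiating $b=W(g+Mb)$ gives

$$db=(I-WM)^{-1}(dW)\,p .$$

The linear map $dW\mapsto(dW)p$ is onto $Y_j$, and it is the same at all points of a level set. On such a set the Jacobian of $W\mapsto b$ is therefore a constant multiple of $|\det(I-MW)|^{-1}$. By the coarea formula, conditioning on $b$ restricts the density to the level set and multiplies it by $|\det(I-MW)|$.

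Finally, $Y_{j+1}=Y_j\ominus\mathbb Rp$. The level set is parametrized by $Z_{j+1}$, and both $Z_j-Z_{j+1}$ and $\operatorname{tr}Z_j^2-\operatorname{tr}Z_{j+1}^2$ are constant on it. This completes the induction. ∎

The polynomial $Q_j$ has high degree, but only its degree in directions of low rank will matter. Let $\mathcal D$ be an $\mathcal F_j$-measurable linear space of symmetric matrices on $Y_j$, each of rank at most two. Condition on $\mathcal F_j$ and on the component of $Z_j$ orthogonal to $\mathcal D$ in the trace inner product. On the resulting affine space $Q_j$ has degree at most $2j$. Denote the Gaussian measure on this space by $\mathbb P_0$.

A polynomial of degree $d$ in Gaussian variables satisfies $\|Q\|_4\le3^{d/2}\|Q\|_2$, cf. [12, Chapter 5]. Together with $\|Q\|_2\le\|Q\|_1^{1/3}\|Q\|_4^{2/3}$ this gives $\|Q\|_2\le3^d\|Q\|_1$. By the Cauchy–Schwarz inequality, the conditional probability of any event $\mathcal A$ is therefore

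$$\frac{\int_{\mathcal A}|Q_j|\,d\mathbb P_0}{\int|Q_j|\,d\mathbb P_0}\le9^j\,\mathbb P_0(\mathcal A)^{1/2}. \tag{3.3}$$

The next lemma bounds the part of the eigenvector that the method has not reached, namely $d_j=\|P_jx_1\|$.

**Lemma 3.2.** *On $\mathcal E$, apart from an event of probability at most $20^{-k-1}$,*

$$d_k\ge(c\alpha)^{k+1}\prod_{j=1}^k\Delta(\sigma_j).$$

*Proof.* Let $B=PK|_H$ and $B_j=P_jB|_{Y_j}$. On $\mathcal E$ one has $\|B\|\le C_1\alpha$ with some $C_1\ge1$, and $0\le B\le\lambda_1-\gamma$ by (2.4). For $j<k$ define

$$S_j=P_j\big(\operatorname{span}\{e_N,f_{j+1}\}+BU_j\big).$$

This space is $\mathcal F_j$-measurable and has dimension at most $k+1$. The first step is to show that, for a small constant $\beta>0$,

$$\operatorname{dist}(B_jh,S_j)\ge\beta\alpha\|h\|\qquad\text{for all }h\in S_j,\ j<k, \tag{3.4}$$

holds on $\mathcal E$ apart from an event of the stated probability.

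Fix a unit vector $h\in S_j$ and take $\mathcal D=\{hg^*+gh^*:g\in Y_j\ominus S_j\}$. Under $\mathbb P_0$ the vector $g$ is Gaussian with covariance $I/N$, in a space of dimension $n\ge N/2$. The component of $B_jh$ orthogonal to $S_j$ is $\alpha g$ plus a fixed vector. The unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$. Hence, for $\beta\le1/5$,

$$\mathbb P_0\big(\operatorname{dist}(B_jh,S_j)<2\beta\alpha\big)\le(eN/n)^{n/2}(2\beta)^n\le(5\beta)^{4(k+1)}.$$

The unit sphere of $S_j$ has a $\beta/C_1$-net with at most $(3C_1/\beta)^{k+1}$ points. If (3.4) fails on $\mathcal E$, then one of these points satisfies the inequality just considered. By (3.3) the failure probability is at most $k\,9^k(75C_1\beta)^{k+1}$, which is below $20^{-k-1}$ for small $\beta$.

Now assume $\mathcal E$ and (3.4). Write $\lambda=\lambda_1$, $\sigma=\sigma_{j+1}$ and $v=v_{j+1}$. By (3.2),

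$$(\lambda-B)Px_1=\alpha\langle x_1,e_1\rangle e_N,\qquad (I-\sigma B)Pv=Pf_{j+1}+\sigma\alpha\langle v,e_1\rangle e_N. \tag{3.5}$$

The first identity and (2.4) give $d_0\ge\alpha/2$.

Let $u=P_jx_1$ and $p=P_jv$, and choose $t$ with $d_{j+1}=\|u-tp\|$. Applying $P_j$ to (3.5) shows that

$$a=(\lambda-B_j)u\quad\text{and}\quad b=t(I-\sigma B_j)p$$

belong to $S_j$. So does $h=b-\sigma a$, and

$$z:=(\lambda-B_j)(I-\sigma B_j)(u-tp)=(1-\sigma\lambda)a-(\lambda-B_j)h .$$

Since $z-B_jh\in S_j$, (3.4) implies $\|z\|\ge\beta\alpha\|h\|$. Consequently,

$$\gamma\,|1-\sigma\lambda|\,d_j\le|1-\sigma\lambda|\,\|a\|\le\|z\|+2\|h\|\le\frac{C}{\alpha}\|z\|\le\frac{C(1+|\sigma|)}{\alpha}\,d_{j+1}.$$

As $|1-\sigma\lambda|\ge c(1+|\sigma|)\Delta(\sigma)$, it follows that $d_{j+1}\ge c\alpha\Delta(\sigma_{j+1})d_j$. Multiplying these inequalities proves the lemma. ∎

**Lemma 3.3.** *There is $c>0$ such that every $\mathcal F_k$-measurable real number $\zeta$ satisfies*

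$$\mathbb P\big(\mathcal E\text{ and }|\zeta-\mu_1|<c^{k+1}\alpha\,d_k^2\big)\le20^{-k-1}.$$

*Proof.* Put $\eta=c^{k+1}$ and choose an $\mathcal F_k$-measurable orthonormal basis of $Y_k$. On the event in question, one of its at most $N$ members $u$ satisfies

$$|\zeta-\mu_1|<\eta N\alpha\langle x_1,u\rangle^2. \tag{3.6}$$

Fix $u$ and take $\mathcal D=\{tuu^*:t\in\mathbb R\}$. Under $\mathbb P_0$ the variable $t$ has variance $2/N$. The values of $t$ for which $\mathcal E$ holds form an interval $J$ of length at most $12$. On $J$ the perturbation formulas for a simple eigenvalue give

$$\lambda_1'(t)=\alpha\langle x_1,u\rangle^2,\qquad 0\le\lambda_1''(t)=2\alpha\lambda_1'(t)\sum_{n\ge2}\frac{\langle x_n,u\rangle^2}{\lambda_1-\lambda_n}\le\frac2\gamma\,\lambda_1'(t).$$

Hence $\max_J\lambda_1'\le C\min_J\lambda_1'$. Moreover, $-\mu_1'\ge\lambda_1'/2$. The set of $t\in J$ satisfying (3.6) therefore has length at most $C\eta N$, and Gaussian measure at most $C\eta N^{3/2}$.

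By (3.3) the total probability is at most $N9^k(C\eta N^{3/2})^{1/2}$. Since $N<16(k+1)$, this is below $20^{-k-1}$ when $c$ is small. ∎

**Theorem 3.4.** *Let $K_0$ be as in Section 2 and $0<\kappa\le\gamma/2$. There is $c\in(0,1)$ with the following property. For every method there is some $K\in\mathcal C_\kappa$ such that, with probability at least $3/4$ with respect to the seed,*

$$\min\{\Delta(\tilde\mu_k),\Delta(\sigma_{k+1})\}\ge c^{k+1}(k!)^{-2s}\prod_{j=1}^k\Delta(\sigma_j)^2\qquad\text{for all }k\ge0. \tag{3.7}$$

*Proof.* Fix the seed. For each $k$ apply Lemma 3.2, and apply Lemma 3.3 with $\zeta=\tilde\mu_k$ and $\zeta=\sigma_{k+1}$. With probability at least $0.99-3/19>3/4$, the event $\mathcal E$ occurs and none of the exceptional events does. Then, for every $k$ and both choices of $\zeta$,

$$|\zeta-\mu_1|\ge c^{k+1}\alpha^{2k+3}\prod_{j=1}^k\Delta(\sigma_j)^2,\qquad \alpha\ge\tau\,(16(k+1))^{-s}.$$

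This implies (3.7), because $(k+1)^{2k+3}\le C^k(k!)^2$. Now average over the seed. By Fubini's theorem, some realization of $K$ in $\mathcal E$ has the asserted property. ∎

In particular, Hanke's exponent $2s$ is optimal among all methods whose shifts keep a fixed distance from $\mu_1$. If the distance in step $j$ is at least $j^{-a}$, $a>0$, then the exponent cannot exceed $2(s+a)$.

## 4. The number of different shifts

With a direct solver, each new shift requires a new factorization. Consider the methods that perform $k$ solves with at most $r$ different shifts; earlier shifts may be used again at any time. Let $E(k,r)$ be the infimum of all $\varepsilon$ such that one of these methods achieves $|\tilde\mu_k-\mu_1|\le\varepsilon$ with probability at least $1/2$ for every $K\in\mathcal C_\kappa$.

**Theorem 4.1.** *Let $K_0$ be as in Section 2 and let $\kappa>0$ be sufficiently small. Then there is a constant $C$ such that, for all integers $r,\ell\ge1$,*

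$$\max\{1,\ s\log\ell-C\}\le\frac{\log(1/E(r\ell,r))}{(2\ell+1)^r}\le s\log\ell+C. \tag{4.1}$$

*The left-hand inequality is realized by a deterministic method for which every $L-\sigma_j$ is positive definite.*

*Proof.* For the right-hand inequality let $k=r\ell$ and take the operator from Theorem 3.4. Since $3/4+1/2>1$, there is a run on which the method achieves its accuracy and (3.7) holds. Write the right-hand side of (3.7) at step $j$ as $e^{-\Lambda_j}$. Then $\Lambda_j$ is increasing, with

$$\Lambda_0=C,\qquad \Lambda_j-\Lambda_{j-1}=C+2s\log j+2\log(1/\Delta(\sigma_j)).$$

Divide the run into $r'\le r$ phases, starting a new phase whenever a shift occurs for the first time. Let $k_i$ be their lengths, and put

$$t_i=k_1+\dots+k_i,\qquad n_i=2k_i+1,\qquad \Pi_i=n_1\cdots n_i\ge\max\{t_i,3^i\},$$

with $t_0=0$ and $\Pi_0=1$. Applying (3.7) at the first occurrence of a shift shows that every shift in phase $i$ satisfies $\log(1/\Delta(\sigma))\le\Lambda_{t_{i-1}}$. Hence

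$$\Lambda_{t_i}\le n_i\big(\Lambda_{t_{i-1}}+C+s\log\Pi_i\big).$$

Divide by $\Pi_i$ and sum. Since $\sum_i(1+\log\Pi_i)/\Pi_i\le C$, one obtains, with $\Pi=\Pi_{r'}$,

$$\Lambda_k\le\Pi\Big(C+s\sum_{i=1}^{r'}\frac{\log n_i}{\Pi_{i-1}}\Big). \tag{4.2}$$

Set $n_i=1$ for $r'<i\le r$, and let $n=2\ell+1$ and $\theta_i=n_i/n$. Then $\sum_{i=1}^r\theta_i=r$, so that

$$\Pi/n^r=\prod_{j=1}^r\theta_je^{1-\theta_j}\le\theta_ie^{1-\theta_i}\le1\qquad\text{for each }i.$$

This gives $\Pi\log n_i\le\Pi\log n+Cn^r$ and $\Pi/n_1\le e\,n^{r-1}$. Furthermore, $\sum_{i=2}^{r'}1/\Pi_{i-1}\le3/(2n_1)$. Inserting these three bounds into (4.2) yields $\Lambda_k\le n^r(s\log n+C)$, as required.

For the left-hand inequality begin with $\ell$ Lanczos steps without shift. By Theorem 2.1 the Ritz vector $v$ satisfies

$$\lambda_1-\rho(v)\le\varepsilon_1:=\kappa^2C^\ell(\ell!)^{-2s},$$

where $C$ does not depend on $\kappa$. Put $D=8/\gamma^2$. If $\kappa$ is small, then for all $\ell\ge1$

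$$\log\frac1{D\varepsilon_1}\ge(2\ell+1)\max\{1,s\log\ell-C\}. \tag{4.3}$$

Suppose that $v$ and $\rho(v)$ are known, with $\lambda_1-\rho(v)\le\varepsilon_i<1/D$. Choose $\sigma=1/(\rho(v)+2\varepsilon_i)$, which is less than $\mu_1$. By (3.1), $\ell$ solves with this shift produce $v^+=(I-\sigma K)^{-\ell}v$ and $Kv^+$.

By (2.3), $\tan^2\angle(v,x_1)\le2\varepsilon_i/\gamma$. Each solve multiplies the tangent by at most $2\varepsilon_i/\gamma$. Thus

$$\lambda_1-\rho(v^+)\le\varepsilon_{i+1}:=2(2\varepsilon_i/\gamma)^{2\ell+1},\qquad D\varepsilon_{i+1}\le(D\varepsilon_i)^{2\ell+1}.$$

After $r$ phases the reciprocal of the Rayleigh quotient differs from $\mu_1$ by at most $D\varepsilon_r\le(D\varepsilon_1)^{(2\ell+1)^{r-1}}$. Now (4.3) gives the assertion. ∎

For fixed $r$ and $k=r\ell\to\infty$, the optimal value of $\log(1/E)$ is asymptotic to $s(2k/r)^r\log k$. A single change of shift therefore improves the error from $k^{-(2s+o(1))k}$ to $k^{-(s+o(1))k^2}$, and no further. Indefinite shifted operators are not needed to reach these rates. Nearly singular ones are, by Theorem 3.4.

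## 5. A model problem

Consider now

$$Lu=-u''+Vu,\qquad u(0)=u(1)=0,$$

in $X=L^2(0,1)$. The potential $V\in H^m(0,1)$ is real, $m\ge1$ is an integer, and $L$ is assumed to be positive definite. The initial function is defined by

$$-y''+Vy=0,\qquad y(0)=0,\quad y(1)=1 . \tag{5.1}$$

For $V=0$ this gives $y(t)=t$, the example of [9, Section 3].

A method that could inspect a solution pointwise would simply read off $V$ from the differential equation. Krylov methods use inner products only. Accordingly, the *data* after $k$ steps are the numbers $\langle w_i,w_j\rangle$, $0\le i,j\le k$, for the vectors (2.1). Without shifts they are equivalent to $\|y\|$, the $k\times k$ Lanczos matrix, and the next off-diagonal coefficient.

Let $\tilde V$ be a second potential, with its own initial function (5.1) and the same shifts. Its associated quantities carry a tilde. The uncertainty left by the data is

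$$R_k(\varepsilon)=\sup\big\{|\mu_1(\tilde V)-\mu_1(V)|:\ \|\tilde V-V\|_{H^m}\le\varepsilon,\ \tilde V\text{ and }V\text{ have the same data}\big\}.$$

Both $R_k$ and the error of the Ritz value will be reduced to an extremal problem for the sine transform $\hat g(\xi)=\int_0^1g(t)\sin\xi t\,dt$.

**Lemma 5.1.** *Fix $b,\xi_0>0$ and an integer $p\ge0$. Let $\Omega(\xi)=\xi\prod_i(\xi^2-a_i)$ have degree $n$, with all $a_i\in[-b,b]$. Then, for large $n$ and uniformly in the $a_i$,*

$$\sup\big\{|\hat g(\xi_0)|:\ \|g\|_{H^p}\le1,\ \hat g/\Omega\text{ entire}\big\}\asymp\frac{|\Omega(\xi_0)|}{n^p\,2^n\,n!}.$$

*If $p\ge1$, this remains true under the additional constraint $g(1)=0$.*

*Proof.* For large $n$,

$$\tfrac12|\xi|^n\le|\Omega(\xi)|\le2|\xi|^n,\qquad \xi\in\mathbb C,\ |\xi|\ge n/10. \tag{5.2}$$

By the maximum principle, $|\Omega|\le2(n/10)^n$ in the remaining disc.

Let $\hat g=\Omega\Phi$ with $\Phi$ entire. Since $|\hat g(\xi)|\le e^{|\xi|}\|g\|$, the maximum principle gives $|\Phi|\le2(e/n)^n\|g\|$ for $|\xi|\le n$. Hence

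$$|\hat g(\xi)|+|\xi^n\Phi(\xi)|\le6(e/10)^n\|g\|,\qquad|\xi|\le n/10. \tag{5.3}$$

By (5.2), (5.3) and the Paley–Wiener theorem, $\xi^n\Phi=\hat g_0$ for some $g_0\in L^2(0,1)$ with $\|g_0\|\le C\|g\|$. This function is orthogonal to the odd polynomials of degree less than $n$. The interpolant of $\sin\xi_0t$ at the $n$ Chebyshev nodes of $[-1,1]$ is such a polynomial, and its error is at most $\xi_0^n/(2^{n-1}n!)$. Therefore

$$|\Phi(\xi_0)|\le C\|g\|/(2^nn!). \tag{5.4}$$

This is the upper bound for $p=0$.

For $p\ge1$, use Plancherel's theorem, (5.3), and one integration by parts:

$$\|g\|^2\le C\int_{n/10}^\infty|\hat g|^2\,d\xi\le C\big(n^{-1}\|g\|_\infty^2+n^{-2}\|g'\|^2\big).$$

As $\|g\|_\infty^2\le C\|g\|\,\|g\|_{H^1}$, it follows that $\|g\|\le Cn^{-1}\|g\|_{H^1}$. The interpolation inequality $\|g\|_{H^1}\le C\|g\|^{1-1/p}\|g\|_{H^p}^{1/p}$ then gives $\|g\|\le Cn^{-p}\|g\|_{H^p}$. Together with (5.4) this proves the upper bound.

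For the lower bound take $\Phi(\xi)=J_\nu(\xi)/\xi^\nu$ with $\nu=n+p+\frac12$. By Poisson's integral [20, Section 3.3], $\Phi$ is a multiple of the Fourier transform of $(1-t^2)_+^{n+p}$. Hence $\Omega\Phi=\hat g$, where $g$ is the restriction of a real odd function in $H^p(\mathbb R)$ supported in $[-1,1]$. In particular, $g(1)=0$ if $p\ge1$.

On the real axis $|\Phi|\le\Phi(0)=1/(2^\nu\Gamma(\nu+1))$, so $|\hat g|\le2(e/20)^n$ on $[0,n/10]$. From (5.2) and $\int_0^\infty J_\nu^2(\xi)\,\xi^{-1}d\xi=1/(2\nu)$, cf. [20, Section 13.42], one obtains

$$\|g\|_{H^p}^2\le C\int_0^\infty(1+\xi)^{2p}|\hat g|^2\,d\xi\le C/n.$$

The power series of $J_\nu$ shows that $\Phi(\xi_0)\asymp\Phi(0)\asymp n^{-p-1/2}/(2^nn!)$. Normalizing $g$ completes the proof. ∎

Let $\varphi(t,z)$ solve $-\varphi''+V\varphi=z\varphi$ with $\varphi(0,z)=0$ and $\varphi'(0,z)=1$. The eigenvalues of $L$ are the zeros of $\varphi(1,\cdot)$, and these zeros are simple. For $\delta=\tilde V-V$ define the entire function

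$$F(z)=\int_0^1\delta\,\varphi\tilde\varphi\,dt=(\tilde\varphi'\varphi-\varphi'\tilde\varphi)(1,z). \tag{5.5}$$

From now on $\|\delta\|_{H^m}\le\varepsilon_0$, where $\varepsilon_0$ is small enough for $\tilde L$ to be uniformly positive definite.

**Lemma 5.2.** *Suppose that no shift is an eigenvalue of $L$ or $\tilde L$. Then $V$ and $\tilde V$ have the same data if and only if*

$$\Psi(z)=F(z)-a\,(\varphi\tilde\varphi)(1,z),\qquad a=F(0)/(\varphi\tilde\varphi)(1,0),$$

*is divisible by $z^2\omega(z)^2$.*

*Proof.* The data are equivalent to the numbers $\langle p(L)\omega(L)^{-2}y,y\rangle$ with $\deg p\le2k$. Put $h(z)=\langle(L-z)^{-1}y,y\rangle$. By partial fractions, the data agree if and only if $\|\tilde y\|=\|y\|$ and $\tilde h-h$ vanishes at the zeros of $\omega^2$, counted with multiplicity.

The differential equation and the boundary values show that

$$\varphi(\cdot,z)/\varphi(1,z)=y+z(L-z)^{-1}y=L(L-z)^{-1}y. \tag{5.6}$$

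By Green's formula, the Weyl function $M(z)=\varphi'(1,z)/\varphi(1,z)$ therefore satisfies

$$M(z)=M(0)-z\|y\|^2-z^2h(z).$$

Since $\tilde M-M=F/(\varphi\tilde\varphi)(1,\cdot)$, this gives

$$\frac{\Psi(z)}{(\varphi\tilde\varphi)(1,z)}=-z\big(\|\tilde y\|^2-\|y\|^2\big)-z^2\big(\tilde h(z)-h(z)\big).$$

The denominator does not vanish at the origin or at the shifts, and the lemma follows. ∎

The link with sine transforms is provided by transformation operators, cf. Marchenko [15, Section 1.2]. With $\varphi_0(t)=\sin(\sqrt z\,t)/\sqrt z$ one has

$$\varphi(t,z)=\varphi_0(t)+\int_{-t}^tA(t,\tau)\varphi_0(\tau)\,d\tau. \tag{5.7}$$

Here $A$ is the odd part, with respect to $\tau$, of $\Theta(\frac{t+\tau}2,\frac{t-\tau}2)$, where

$$\Theta(u,v)=\frac12\int_0^uV+\int_0^u\!\!\int_0^vV(u'+v')\,\Theta(u',v')\,dv'\,du'.$$

Successive approximation shows that $A$ depends continuously on $V$ in the uniform norm. Differentiating the equation shows that $A$ is of class $C^m$, with a norm bounded in terms of $\|V\|_{C^{m-1}}\le C\|V\|_{H^m}$.

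The following product formula is a variant of the one used by Hochstadt and Lieberman [11].

**Lemma 5.3.** *There is a kernel $\Gamma$ on $0\le\tau\le t\le1$ with*

$$(\varphi\tilde\varphi)(t,z)=\varphi_0(t)^2+\int_0^t\Gamma(t,\tau)\varphi_0(\tau)^2\,d\tau .$$

*It is bounded in $C^m$ uniformly in $\delta$, and it depends continuously on $\delta$ in the uniform norm. The operator*

$$(T_\delta f)(\tau)=f(\tau)+\int_\tau^1\Gamma(t,\tau)f(t)\,dt$$

*and its inverse are uniformly bounded on $H^m$, and $F(z)=\int_0^1(T_\delta\delta)\,\varphi_0^2\,d\tau$.*

*Proof.* Multiply the two representations (5.7), and use $\varphi_0(u)\varphi_0(v)=\varphi_0(\frac{u+v}2)^2-\varphi_0(\frac{u-v}2)^2$. Since the kernels are odd, this gives the product formula with

$$\Gamma(t,\tau)=4(A+\tilde A)(t,2\tau-t)+8\int_{2\tau-t}^tA(t,u)\tilde A(t,2\tau-u)\,du .$$

The stated properties of $\Gamma$ follow from those of $A$ and $\tilde A$. The Volterra operator $T_\delta-I$ has a bounded kernel, so $T_\delta^{-1}$ is uniformly bounded on $L^2$ and on $C[0,1]$. Moreover, $T_\delta-I$ maps $H^j$ boundedly into $H^{j+1}$ for $j<m$. The bounds in $H^m$ follow by induction. The formula for $F$ is Fubini's theorem. ∎

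**Theorem 5.4.** *Let $V\in H^m(0,1)$, $m\ge1$, let $L$ be positive definite, let $y$ be given by (5.1), and let $b>0$. There are $\varepsilon_0>0$ and $k_0$ such that*

$$\frac1{\lambda_{1,k}}-\mu_1\asymp k^{-3}\Big(\frac e{4k}\Big)^{4k}\prod_{j=1}^k(\mu_1-\sigma_j)^2, \tag{5.8}$$

$$R_k(\varepsilon)\asymp\varepsilon\,k^{-m-13/2}\Big(\frac e{4k}\Big)^{4k}\prod_{j=1}^k(\mu_1-\sigma_j)^2, \tag{5.9}$$

*uniformly for $k\ge k_0$, $0<\varepsilon\le\varepsilon_0$, and shifts $\sigma_j\in[-b,b]$ which are not eigenvalues of $L$.*

*Proof.* By (2.2), (5.6) and partial fractions, a function $u$ is orthogonal to $\mathcal K_k$ if and only if $\langle u,\varphi(\cdot,z)\rangle$ is divisible by $\omega$. By (5.7) this inner product equals $\hat g(\sqrt z)/\sqrt z$, where

$$g(\tau)=u(\tau)+2\int_\tau^1A(t,\tau)u(t)\,dt.$$

The map $u\mapsto g$ is an isomorphism of $L^2$. Apply Lemma 5.1 with $p=0$, $\Omega(\xi)=\xi\omega(\xi^2)$ and $\xi_0=\sqrt{\mu_1}$. It gives

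$$\operatorname{dist}(x_1,\mathcal K_k)=\sup_{u\perp\mathcal K_k,\ \|u\|\le1}|\langle u,x_1\rangle|\asymp\frac{|\omega(\mu_1)|}{4^k(2k+1)!}.$$

Now (2.3) and Stirling's formula yield (5.8).

For (5.9) note that $F(\mu_1)=-\varphi'(1,\mu_1)\tilde\varphi(1,\mu_1)$. As $\delta\to0$, the function $\tilde\varphi(1,\cdot)$ and its derivative converge locally uniformly to those for $V$, and $\mu_1(\tilde V)\to\mu_1$. Since $\mu_1$ is a simple zero, the mean value theorem gives, for small $\varepsilon_0$,

$$|\mu_1(\tilde V)-\mu_1|\asymp|F(\mu_1)|=|\Psi(\mu_1)|. \tag{5.10}$$

Integration by parts shows that every $g\in H^1$ satisfies

$$\frac{\hat g(2\sqrt z)}{\sqrt z}=g(1)\varphi_0(1)^2-\int_0^1g'\varphi_0^2\,d\tau. \tag{5.11}$$

This function is divisible by $z^2\omega^2$ if and only if $\hat g$ is divisible by

$$\Omega(\xi)=\xi^5\prod_{j=1}^k(\xi^2-4\sigma_j)^2 .$$

For this $\Omega$, with $n=4k+5$, $p=m+1$ and $\xi_0=2\sqrt{\mu_1}$, the supremum in Lemma 5.1 has the order

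$$\eta_k=\frac{\omega(\mu_1)^2}{k^{m+1}(4k+5)!}\asymp k^{-m-13/2}\Big(\frac e{4k}\Big)^{4k}\omega(\mu_1)^2 .$$

It remains to show that $R_k(\varepsilon)\asymp\varepsilon\eta_k$.

Suppose first that $\|\delta\|_{H^m}\le\varepsilon$ and that the data agree. The constant in Lemma 5.2 satisfies $|a|\le C\varepsilon$ by (5.5). Define $g$ by

$$g(1)=-a,\qquad g'=a\,\Gamma(1,\cdot)-T_\delta\delta .$$

By Lemma 5.3, $\|g\|_{H^{m+1}}\le C\varepsilon$, and the function (5.11) equals $\Psi$. Lemmas 5.2 and 5.1 now give $|\Psi(\mu_1)|\le C\varepsilon\eta_k$. By (5.10) this is the upper bound.

Conversely, Lemma 5.1 provides a function $g$ with

$$g(1)=0,\qquad \hat g/\Omega\text{ entire},\qquad \|g\|_{H^{m+1}}\le c_0\varepsilon,\qquad|\hat g(2\sqrt{\mu_1})|\ge c\,c_0\varepsilon\eta_k.$$

Choose the constant $c_0$ so small that $\delta\mapsto-T_\delta^{-1}g'$ maps the ball $\|\delta\|_{H^m}\le\varepsilon$ into itself. This ball is convex and compact in $C[0,1]$, and the map is continuous in the uniform norm by Lemma 5.3. Schauder's theorem gives a fixed point, that is, $T_\delta\delta=-g'$.

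For $\tilde V=V+\delta$, (5.11) shows that $F(z)=\hat g(2\sqrt z)/\sqrt z$. Thus $F$ is divisible by $z^2\omega^2$, so $a=0$ and $\Psi=F$. No shift is an eigenvalue of $\tilde L$, for otherwise (5.5) would give $F(\sigma_j)=\tilde\varphi'(1,\sigma_j)\varphi(1,\sigma_j)\ne0$. By Lemma 5.2 the two potentials have the same data. By (5.10) their smallest eigenvalues differ by at least $c\,\varepsilon\eta_k$. ∎

The idea of constructing a potential from a nonlinear equation in products of solutions goes back to Borg [3].

The estimate (5.9) limits every extrapolation scheme that works from the data. If the shifts are chosen from the inner products computed so far, the two potentials in the proof lead to the same shifts and the same final estimate. That estimate must miss one of the two eigenvalues by at least a constant multiple of $R_k(\varepsilon)$.

The bound can also be attained. Suppose that $V$ is known to lie in a set of $H^m$-diameter at most $\varepsilon$. Choose any potential in this set that reproduces the data, and return its smallest eigenvalue. The error is at most $R_k(\varepsilon)$. No claim is made about the cost or stability of this procedure.

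For $V=0$ and no shifts, (5.8) agrees with Hanke's result (1.1), and (5.9) becomes (1.4). For fixed $\varepsilon$, optimal extrapolation thus gains a factor of exact order $k^{-m-7/2}$. One further Lanczos step without shift gains a factor of order $k^{-4}$. For large $k$, therefore, $\lceil(2m+7)/8\rceil$ additional steps give a smaller error than any extrapolation from the first $k$ steps can guarantee.
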